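# A folk theorem for Kyle games with a binary asset value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the profits and the price processes that arise in the long-horizon limit of the discrete Kyle games of Kühn and Lorenz. We assume that the asset has two possible values and that trading ends at a random date whose hazard rate is uniformly small. The noise trader's demand may have any distribution whose support is a finite interval of at least two integers. The insider's orders are integers, bounded by a constant that is sufficiently large for this distribution.

First, we construct exact sequential equilibria with prescribed profits for the two types of the insider. Under the central limit scaling, the set of equilibrium profits converges to the triangle of all nonnegative pairs whose mean is at most the Kyle–Back profit. In some equilibria the unscaled profit stays bounded however long the game lasts.

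Second, we describe the limiting prices, in the sense of finite-dimensional distributions. Along any sequence of equilibria that attains the maximal profit in the limit, prices converge to the Kyle–Back price. On the other hand, every $[0,1]$-valued martingale that starts at the prior is a limit of equilibrium prices.

The horizon may be a fixed deadline followed by a comparatively short random overtime. A deadline without overtime is not covered.

## 1 Introduction

This paper asks whether the continuous time model of Kyle (1985) and Back (1992) describes what happens in a long game of insider trading with discrete orders. In such a game, an insider knows the true value of an asset and trades alongside a noise trader. A market maker sees only the sum of their orders and quotes the conditional expectation of the value. The usual reason for modelling accumulated noise trades by a Brownian motion is the central limit theorem. But that theorem concerns the noise, and it does not say that equilibria converge.

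Several convergence results are known. Kyle (1985) shows that the linear equilibria of his Gaussian auction model converge to the continuous time equilibrium. Limits of linear equilibria are also studied by Caldentey and Stacchetti (2010) for a random deadline and by Choi and Larsen (2026) for several insiders. Closest to our setting are Back and Baruch (2004) and Çetin and Xing (2013). They consider a binary value and Poisson noise, and obtain the Kyle–Back equilibrium as a limit of equilibria of Glosten–Milgrom type. Li and Xing (2015) treat more values with an asymptotic notion of equilibrium.

These results follow particular families of equilibria. In the Gaussian single-period model there are no others, as Monteiro and Tourky (2026) prove. In discrete models, however, the insider may bluff (Chakraborty and Yılmaz, 2004), and there can be several equilibria (Takayama, 2013).

Kühn and Lorenz (2023) formulate the Kyle model with finitely supported distributions as an extensive form game. They prove that it has a sequential equilibrium in the sense of Kreps and Wilson (1982), and they leave the relation to continuous time models aside. Their framework makes it possible to ask for the limit of the set of *all* sequential equilibria.

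We answer this question for a binary value and a random horizon with small hazard rate. The noise is supported on a finite interval of integers, and the insider's order bound is large enough for the noise.

Our first main result (Theorem 2.5) is a folk theorem. Let $\nu$ be the prior, $\sigma^2$ the variance of a noise trade, and $R^2$ the effective number of rounds. The Kyle–Back profit is $\sigma R\,\varphi(\Phi^{-1}(\nu))$. Consider a pair of profits for the two types in which both entries exceed a constant, and whose mean is below the Kyle–Back profit by at least $\varepsilon\sigma R$. If the hazard rate is small enough, every such pair is obtained exactly in a sequential equilibrium.

In Section 4 we deduce the continuous time limit (Theorem 4.1). The Kyle–Back profit is asymptotically the largest equilibrium profit, and attaining it forces the Kyle–Back price process. Thus an invariance principle holds for the equilibria that the insider prefers. It fails for the equilibrium set as a whole, since every $[0,1]$-valued martingale starting at $\nu$ is a limit of equilibrium prices.

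The proof of Theorem 2.5 uses promised continuation profits, as in Abreu, Pearce and Stacchetti (1990). Folk theorems for repeated games, such as that of Fudenberg, Levine and Maskin (1994), do not apply. Here the average profit per round vanishes, the true value is persistent, and the market maker cannot choose his prices freely.

Two constructions are needed. The first is a punishment that holds the insider to a bounded profit, although a deviation may be detected only with small probability and every price must come from a consistent belief. The second is a trading round that extracts almost the full Kyle–Back profit while keeping the promises feasible after *every* order flow. In this round the insider mostly randomises over widely spaced orders, and her information enters the price through rare orders in between.

We also borrow the following ideas. The potential function in the punishment is that of the logarithmic market scoring rule of Hanson (2007). The need to keep all continuation values on one side of a frontier is familiar from Fudenberg and Levine (1994). Our upper bound on profits is a version of the maximal variation argument of Mertens and Zamir (1977), which De Meyer and Moussa Saley (2003) and De Meyer (2010) applied to zero-sum trading games. The splitting of beliefs in Section 4 is due to Aumann and Maschler (1995).

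## 2 The Kyle game with a random horizon

### 2.1 Extensive form

The true value $V$ lies in $\{0,1\}$, with $\nu:=P(V=1)\in(0,1)$. The insider learns $V$ before trading starts, and we call its realisation $v$ her *type*. In round $t=1,2,\ldots$ she submits an order $X_t$ from
$$E_X:=\{-M,\ldots,M\},\qquad M\in\mathbb N .$$
Simultaneously, the noise trader submits $Z_t$. The $Z_t$ are independent, are independent of $V$, and have a common distribution $\zeta$. The market maker observes the *flow* $Y_t:=X_t+Z_t\in E_Y:=E_X+E_Z$, where $E_Z$ is the support of $\zeta$.

**Assumption 2.1.** The support is an interval of integers $E_Z=\{z_-,\ldots,z_+\}$ with $\Delta:=z_+-z_-\ge1$.

This assumption is in force throughout. We write $Z$ for a random variable with distribution $\zeta$, $\bar z$ for its mean and $\sigma^2$ for its variance. We put $\zeta_*:=\min_{z\in E_Z}\zeta(z)\in(0,1/2]$.

The last trading round $\tau\in\mathbb N$ is random, independent of everything else, and has finite mean. Nobody knows it in advance. It enters the game only through the weights $d_t:=P(\tau\ge t)$, so we define orders and prices for all $t\in\mathbb N$. Put
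$$R_t:=\Big(\sum_{j\ge t}d_j^2\Big)^{1/2},\qquad R:=R_1 .$$

**Definition 2.2 (Hazard rate).** The horizon has *hazard rate at most* $h\in(0,1/2]$ if $d_{t+1}\ge(1-h)d_t$ for all $t$.

In this case
$$d_t/2\le d_{t+1}\le d_t,\qquad d_t\le\sqrt{2h}\,R_t,\qquad \lim_{t\to\infty}R_t=0. \tag{2.1}$$

**Example 2.3.** A geometric horizon, $d_t=(1-h)^{t-1}$, is the discrete counterpart of the horizon in Back and Baruch (2004) and Çetin (2018). A second example is a deadline $T$ with geometric overtime, $d_t=(1-h)^{(t-T)^+}$. Here $T\le R^2\le T+1/h$, and the expected overtime does not depend on $T$.

A *behaviour strategy* $\xi$ assigns a distribution on $E_X$ to each node $(v,x_1,z_1,\ldots,x_{t-1},z_{t-1})$. A *pricing system* $S$ consists of functions $S_t:(E_Y)^t\to[0,1]$. Since $V$ is binary, a price is the same thing as a belief of the market maker. We abbreviate $S_t(Y_1,\ldots,Y_t)$ by $S_t$ and set $S_0:=\nu$. The expected profit of type $v$ is
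$$w_v:=E\Big[\sum_{t\ge1}d_t\,X_t\,(V-S_t)\;\Big|\;V=v\Big].$$

### 2.2 Sequential Kyle equilibrium

We use the equilibrium concept of Kühn and Lorenz (2023). As our tree is infinite, convergence is understood node by node.

**Definition 2.4 (Sequential Kyle equilibrium).** A pair $(\xi,S)$ is a *sequential Kyle equilibrium* if the following hold.

(i) *Profit maximisation:* Given $S$, the strategy $\xi$ maximises the expected remaining profit at every node.

(ii) *Consistent pricing:* There are completely mixed strategies that converge pointwise to $\xi$ and whose conditional probabilities $P(V=1\mid y_1,\ldots,y_t)$ converge pointwise to $S_t(y_1,\ldots,y_t)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$I(p):=\varphi(\Phi^{-1}(p)),\qquad I(0)=I(1)=0 .$$

**Theorem 2.5.** *There is a number $M_0$, depending only on $\zeta$, with the following property. For every $M\ge M_0$ and $\varepsilon>0$ there are $L<\infty$ and $h>0$ such that, for every horizon with hazard rate at most $h$, every prior $\nu$, and all numbers $w_0,w_1$ with*
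$$w_0\ge L,\qquad w_1\ge L,\qquad (1-\nu)w_0+\nu w_1\le\sigma R\,\big(I(\nu)-\varepsilon\big),$$
*there is a sequential Kyle equilibrium in which type $v$ has expected profit exactly $w_v$. All prices of this equilibrium, on and off the path, lie in $(0,1)$.*

For the deadline with overtime in Example 2.3, the constants $L$ and $h$ do not depend on $T$. If $\varepsilon<I(\nu)$ and $T$ is large, the equilibrium profits therefore cover the whole interval from the constant $L$ to $\sigma\sqrt T\,(I(\nu)-\varepsilon)$. The last assertion of the theorem shows that the market maker never has to revive a value that he has ruled out.

## 3 Proof of Theorem 2.5

### 3.1 States and moves

A *state* is a pair $(p,W)$, where $p\in(0,1)$ and $W$ is an affine function of $v$ with $W(0),W(1)\ge0$. At the start of round $t$, $p$ is the market maker's belief. The *promise* $W(v)$ is the expected value of $\sum_{j\ge t}d_jX_j(v-S_j)$ that type $v$ is to receive. Its mean under the belief is $W(p)$. Inequalities between promises always refer to $v\in\{0,1\}$.

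**Definition 3.1 (Move).** A *move* at $(p,W)$ in round $t$ consists of distributions $\xi_0,\xi_1$ on $E_X$ and a *successor* state $(p_y,W_y)$ for every $y\in E_Y$. A flow $y$ is *anticipated* if $(\xi_0*\zeta)(y)+(\xi_1*\zeta)(y)>0$. We require three properties.

(M1) For anticipated $y$,
$$p_y=\frac{p\,(\xi_1*\zeta)(y)}{p\,(\xi_1*\zeta)(y)+(1-p)(\xi_0*\zeta)(y)} .$$

(M2) For all $v\in\{0,1\}$ and $x\in E_X$,
$$E\big[d_t\,x\,(v-p_{x+Z})+W_{x+Z}(v)\big]\le W(v),$$
with equality if $\xi_v(x)>0$. We call the left-hand side the *payoff* of the order $x$.

(M3) Either $p_y$ is the same for all unanticipated $y$, or both types submit one and the same order with probability one.

Lowering the promise after an unanticipated flow preserves (M1)–(M3), as long as the promise stays nonnegative.

**Lemma 3.2.** *Let $\mathcal W_t$, $t\in\mathbb N$, be sets of states. Assume that every state in $\mathcal W_t$ has a move in round $t$ with all successors in $\mathcal W_{t+1}$, and that the promises in $\mathcal W_t$ tend to zero uniformly as $t\to\infty$. Then for every $(\nu,W)\in\mathcal W_1$ there is a sequential Kyle equilibrium that follows these moves and has $w_v=W(v)$.*

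*Proof.* Starting from $(\nu,W)$, the moves attach a state and a move to every finite sequence of flows. Let $S$ be the first component of the state, and let type $v$ use the distribution $\xi_v$ of the move.

Fix a node and any continuation strategy. By iterating (M2), the expected profit up to round $t$ plus the expected promise for round $t+1$ is at most the current promise. Equality holds for the strategy just defined. Letting $t\to\infty$ proves profit maximisation and $w_v=W(v)$.

For consistency, we perturb each move by a parameter $\delta>0$. Write $\mu:=(1-p,p)$ and $\mu_y:=(1-p_y,p_y)$, regarded as functions of $v$.

In the first case of (M3), let $\mu_*$ be the common value of $\mu_y$ at unanticipated flows, or $\mu_*:=\mu$ if there are none. Type $v$ chooses $x$ with probability proportional to $\xi_v(x)+\delta\mu_*(v)/\mu(v)$.

In the second case, let $x_0$ be the common order. Put $y(x):=x+z_+$ for $x>x_0$ and $y(x):=x+z_-$ for $x<x_0$. Type $v$ gives weight $1$ to $x_0$ and weight $\delta^{|x-x_0|}\mu_{y(x)}(v)/\mu(v)$ to $x\ne x_0$, and the weights are normalised. By Assumption 2.1, each unanticipated flow equals $y(x)$ for exactly one $x$. Among the orders that can produce this flow, $x$ is the closest to $x_0$.

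In both cases, type $v$ produces an unanticipated flow $y$ with probability $(1+o(1))\,\mu_y(v)/\mu(v)$ times a positive factor that does not depend on $v$. So if the belief before the round tends to $p$ as $\delta\downarrow0$, the belief after $y$ tends to $p_y$. For anticipated $y$ the same follows from (M1). Induction over the rounds completes the proof. ∎

### 3.2 Three families of states

Let $\ell$ be the integer from Lemma A.1 in the appendix, and put
$$A_0:=1+\frac{\Delta+1}{\zeta_*},\qquad \ell':=\ell+2\Delta+1,\qquad K:=2(A_0+2\ell'+1),\qquad M_0:=3K .$$
From now on, $M\ge M_0$ and $\varepsilon\in(0,1/4]$ are fixed. In particular, $M>2\Delta$.

We need two unbiased estimators of the insider's order. The first is $\alpha(y):=y-\bar z$. The second is the function $\alpha_0$ on $E_Y$ that vanishes on $E_Z$ and for which
$$E\,\alpha_0(x+Z)=E\,\alpha(x+Z)=x\qquad\text{for all }x\in E_X. \tag{3.1}$$
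It exists because the equations for $x=1,2,\ldots$ successively determine $\alpha_0(x+z_+)$, and those for $x=-1,-2,\ldots$ determine $\alpha_0(x+z_-)$. Let $C_0\ge1$ bound $|\alpha|$ and $|\alpha_0|$ on $E_Y$, and put
$$c:=\zeta_*/4\le 1/8,\qquad D:=4C_0^2/c .$$
For an affine function $W$ we define $F\in\mathbb R$, $s\in(0,1)$ and $\omega$ by
$$W(0)=F-D\log(1-s),\qquad W(1)=F-D\log s,\qquad \omega:=s(1-s). \tag{3.2}$$
Thus $F=-D\log(e^{-W(0)/D}+e^{-W(1)/D})$ is a smoothed minimum of the two promises. Trading at the price $s$ hardly changes it, as the next lemma shows.

**Lemma 3.3.** *Let $\theta\in(0,1]$, $|a|\le\theta C_0$ and $r\in\mathbb R$. The quantities (3.2) for $W'(v):=W(v)-a(v-s)+r$ satisfy*
$$F'\ge F+r-\theta c\,\omega/4,\qquad |s'-s|\le c\,\omega/2,\qquad \omega/2\le\omega'\le2\omega .$$

*Proof.* We may assume $r=0$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$e^{(F-F')/D}=(1-s)e^{-as/D}+s\,e^{a(1-s)/D}\le1+a^2\omega/D^2 .$$
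Hence $F'\ge F-a^2\omega/D\ge F-\theta c\,\omega/4$.

The log-odds of $s$ change by $a/D$, and $|a|/D\le c/4<\log2$. With respect to the log-odds, $s$ has derivative $\omega$, and $\log\omega$ has derivative $1-2s\in[-1,1]$. This gives the other two assertions. ∎

Choose $Q\ge C_0$ so large that
$$D\log\big(1+e^{-(Q-C_0)/D}\big)\le1/4, \tag{3.3}$$
and put $A_1:=M+Q+A_0$ and $A_2:=2M/\zeta_*$. Next choose $\eta\in(0,1/6)$ so small that
$$A_2\,\eta\le c,\qquad D\log\frac{1-3\eta}{3\eta}\ge Q, \tag{3.4}$$
and put $C_1:=1+D\log(3/\eta)\ge1+Q$.

The function $I$ satisfies $I''=-1/I$. We replace it by
$$J(p):=I\big(\delta+(1-2\delta)p\big)-I(\delta),$$
with $\delta>0$ so small that $|J-I|\le\varepsilon/5$. As $J\le2/5$, we get
$$(1-2\varepsilon)J\ge I-\varepsilon. \tag{3.5}$$
The function $J$ is smooth on $[0,1]$, strictly concave and symmetric about $1/2$. It vanishes at $0$ and $1$, and
$$J\,|J''|\le1. \tag{3.6}$$
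The ratio $J(p)/(p(1-p))$ is bounded above and below by positive constants.

Let $J_p(v):=J(p)+J'(p)(v-p)$ be the tangent at $p$. It is nonnegative at $v=0$ and $v=1$. With $\kappa:=J_{3/4}(1)>0$, concavity gives
$$J_p(1)\ge\kappa\ \text{ for }p\le3/4,\qquad J_p(0)\ge\kappa\ \text{ for }p\ge1/4. \tag{3.7}$$
The promise of any state can be written uniquely as
$$W(v)=N\,J_p(v)+q\,(v-p),\qquad\text{where } N=W(p)/J(p). \tag{3.8}$$
Since $0\le W(v)\le W(p)/(p(1-p))$ for $v\in\{0,1\}$, there is a constant $C_2$, depending only on $J$, with
$$\max\{W(0),W(1),|q|\}\le C_2N. \tag{3.9}$$

It remains to choose $N_0$ large, then $L\ge1$ large, and finally $h$ small. The requirements appear in the proofs below. We put $\theta_0:=c/L$ and assume that the hazard rate is at most $h$.

The *mirror image* of a state $(p,W)$ is $(1-p,\,W(1-\cdot))$. Taking mirror images and changing the sign of all orders turns the game into one with the reflected noise distribution, for which the same constants can be used. We use this symmetry to reduce the number of cases.

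A state is *secure* in round $t$ if it or its mirror image satisfies
$$p\le1/2,\qquad W(0)\ge A_0\,p\,d_t,\qquad W(1)\ge A_1d_t. \tag{3.10}$$

**Definition 3.4 (States of round $t$).** Let $\gamma>0$ be such that $\theta:=d_t/\gamma\in[\theta_0,1]$.

(i) A *boundary state* is a state $(p,\gamma W)$ with $p\le1/2$ and $W(v)=A_2p+Qv$, or its mirror image.

(ii) A *spread state* is a state $(p,\gamma W)$ with $p\in[\eta,1-\eta]$, $W(p)\le C_1$ and
$$F\ge c+\tfrac14\theta c\,\omega\;1_{\{|p-s|>c\omega\}}, \tag{3.11}$$
where $F,s,\omega$ belong to $W$.

(iii) A *trading state* is a secure state whose coordinates (3.8) satisfy $N\ge N_0d_t$ and
$$N^2+\sigma^2d_t|q|\;1_{\{|q|>Kd_t\}}\le(1-\varepsilon)^2\sigma^2R_t^2. \tag{3.12}$$

We denote by $\mathcal W_t$ the union of the three families, over all admissible *scales* $\gamma$.

Boundary and spread states are punishments. Their promises are carried forward until $d_t$ has become small compared to $\gamma$, and are then paid out from trading states. The next lemma provides this link.

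**Lemma 3.5.** *Given $N_0$, the following hold if $L$ is large enough and then $h$ is small enough.*

*(i) A state with $W(v)\ge Ld_t|v-p|$ for $v\in\{0,1\}$ and $W(p)\le(1-2\varepsilon)\sigma J(p)R_t$ is a trading state of round $t$.*

*(ii) Suppose that a state meets the definition of a boundary or spread state of round $t$, except that $\theta\in[\theta_0/2,\theta_0)$. Then it is a trading state of round $t$.*

*Proof.* Ad (i). The state is secure if $L\ge2A_1$. We have $W(p)\ge2Ld_t\,p(1-p)$, which gives $N\ge N_0d_t$ for large $L$. Moreover, $N\le(1-2\varepsilon)\sigma R_t$. By (2.1) and (3.9),
$$\sigma^2d_t|q|\le C_2\sigma^3\sqrt{2h}\,R_t^2 .$$
So (3.12) holds for small $h$.

Ad (ii). In both families, $W(v)\ge c|v-p|$ and $W(p)\le CJ(p)$ with a constant $C$ that does not depend on $h$. Furthermore,
$$Ld_t/c<\gamma\le2d_t/\theta_0\le2\sqrt{2h}\,R_t/\theta_0 .$$
For small $h$, part (i) therefore applies to $(p,\gamma W)$. ∎

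Suppose that a successor keeps the scale $\gamma$. Then $\theta$ does not increase, so (3.11) does not become more demanding, and $\theta$ is at most halved. By Lemma 3.5(ii), we need not check the bound $\theta\ge\theta_0$ for such a successor.

### 3.3 Punishments

**Lemma 3.6.** *Every boundary state of round $t$ has a move with successors in $\mathcal W_{t+1}$.*

*Proof.* By symmetry, let the state be $(p,\gamma W)$ with $p\le1/2$ and $W(v)=A_2p+Qv$. Both types order $0$. The successor is $(p_y,\gamma W_y)$, where
$$(p_y,W_y(v)):=\begin{cases}\big(p/2,\ A_2p/2+Qv\big),& y<z_-,\\[2pt] \big(p,\ W(v)\big),& y\in E_Z,\\[2pt] \big(1/2,\ \theta\,[\,1/2+(Q-\alpha_0(y))v\,]\big),& y>z_+ .\end{cases}$$
In the first two cases the successor has the form of a boundary state with scale $\gamma$. In the third case it is a spread state with the new scale $d_t$. Indeed, the function in square brackets has $F\ge1/4$ by (3.3), which implies (3.11). Its value at $1/2$ is at most $1/2+Q\le C_1$.

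We check (M2) in units of $\gamma$. The order $0$ has payoff $W(v)$. A sale is executed at a price of at most $p$, so it gains at most $Mp$. It lowers the expected promise by at least $\zeta_*A_2p/2=Mp$.

For a purchase $x\ge1$, put $\pi:=P(x+Z>z_+)$. For all $y\ge z_-$ we have
$$W_y(v)\le W(v)-\theta\alpha_0(y)v+\tfrac\theta2\,1_{\{y>z_+\}} .$$
By (3.1), the payoff is at most $\theta x(v-\pi/2)+W(v)-\theta xv+\theta\pi/2\le W(v)$. ∎

In a spread state whose belief is close to $s$, the insider is expected to wait. An unanticipated flow is charged a spread around $s$, which pays for the decrease of $F$ in Lemma 3.3.

The difficulty is that this price is also the next belief. If the insider were still expected to wait after a detected purchase, she could sell at the raised price with little risk of detection. We therefore let the market maker expect a large purchase next, so that every sale is detected.

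**Lemma 3.7.** *Every spread state of round $t$ has a move with successors in $\mathcal W_{t+1}$.*

*Proof.* Let the state be $(p,\gamma W)$. We work in units of $\gamma$ and write $F_y,s_y,\omega_y$ for the quantities (3.2) of $W_y$. Steps 1 and 2 define provisional successors, some of which are modified in Step 3.

*Step 1: the case $|p-s|\le c\omega$.* Both types order $0$. For $y\in E_Z$ the state is unchanged. For $y\notin E_Z$ put
$$p_y:=s\pm\omega/2,\qquad W_y(v):=W(v)-\theta\alpha_0(y)(v-s)+\theta\omega/4,$$
with the plus sign for $y>z_+$ and the minus sign for $y<z_-$.

The order $0$ has payoff $W(v)$. For $x\ne0$ let $\pi:=P(x+Z\notin E_Z)\ge\zeta_*$. By (3.1), the payoff of $x$ minus $W(v)$ equals
$$\theta\big(x\,(s-E\,p_{x+Z})+\pi\omega/4\big)\le\theta\big(|x|c\,\omega-|x|\pi\omega/2+\pi\omega/4\big)\le\theta|x|\,\omega\,(c-\pi/4)\le0 .$$
For $y\notin E_Z$, Lemma 3.3 gives
$$F_y\ge c+\theta\omega(1-c)/4\ge c+\theta c\,\omega_y/4 .$$
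So (3.11) holds for all successors.

*Step 2: the case $|p-s|>c\omega$.* By symmetry, let $p>s$. Both types order $M$. For $y>z_+$, put $\beta(y):=\alpha(y)$ if $y\in M+E_Z$, and $\beta(y):=1$ otherwise. Then $1\le\beta(y)\le\alpha(y)$. Define
$$(p_y,W_y(v)):=\begin{cases}\big(s,\ W(v)-\theta\alpha(y)(v-s)\big),& y\le z_+,\\[2pt] \big(p,\ W(v)-\theta\alpha(y)(v-s)+\theta\beta(y)(p-s)\big),& y>z_+ .\end{cases}$$
By (3.1), the payoff of $x$ minus $W(v)$ equals
$$\theta\,(p-s)\,E\big[(\beta(x+Z)-x)\,1_{\{x+Z>z_+\}}\big].$$
This is zero for $x\le0$. It is nonpositive for $1\le x<M-\Delta$, because then only the value $\beta=1$ occurs. If $x\ge M-\Delta$, then $x+Z>z_+$ surely, and $E\beta(x+Z)\le E\alpha(x+Z)=x$, with equality for $x=M$. This proves (M2).

For $y>z_+$, Lemma 3.3 and $p-s>c\omega$ yield
$$F_y\ge c+\tfrac34\theta c\,\omega\ge c+\tfrac14\theta c\,\omega_y .$$
In addition, $W_y(p)=W(p)-\theta(\alpha(y)-\beta(y))(p-s)\le C_1$. So these successors lie in $\mathcal W_{t+1}$.

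For $y\le z_+$, (3.11) and Lemma 3.3 yield $F_y\ge c$ and $|p_y-s_y|\le c\,\omega/2\le c\,\omega_y$. So these successors satisfy (3.11).

*Step 3.* It remains to treat the flows $y\notin E_Z$ from Step 1 and $y\le z_+$ from Step 2. They are unanticipated, so we may lower their promises. Both $p_y$ and $s_y$ are within $\omega/2$ of $s$. Hence $p_y/s_y$ and $(1-p_y)/(1-s_y)$ lie in $[1/3,3]$.

If $p_y\in[\eta,1-\eta]$, subtract the constant $(F_y-1)^+$ from $W_y$. This preserves (3.11). By (3.2), the new promise is at most $1+D\log(3/\eta)=C_1$, so we obtain a spread state.

If $p_y<\eta$, then $s_y<3\eta$. From (3.2) and (3.4) we get $W_y(0)\ge c\ge A_2p_y$ and $W_y(1)-W_y(0)\ge Q$. We may thus lower $W_y$ to $A_2p_y+Qv$ and obtain a boundary state. The case $p_y>1-\eta$ is symmetric. ∎

At a secure state, the threat of a boundary state deters every order that risks detection.

**Lemma 3.8.** *Let $(p,W)$ be secure in round $t$. Let $\xi_0,\xi_1$ and successors for the anticipated flows be given such that*
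$$d_t\,x\,(v-p_y)+W_y(v)\le W(v)+(\Delta+1)\,d_t\,|v-p| \tag{3.13}$$
*whenever $y$ is anticipated, $x\in E_X$, $y-x\in E_Z$ and $v\in\{0,1\}$. Then there is a boundary state of round $t+1$ with the following property. If it is the successor of all unanticipated flows, the inequality in (M2) holds for every order that can produce an unanticipated flow.*

*Proof.* By symmetry, assume (3.10). Take the boundary state with scale $d_t$ and belief $p':=p/(M+A_2)$. After an unanticipated flow, the profit of the round plus the new promise is
$$d_t\big(x(v-p')+A_2p'+Qv\big)\le d_t\big(p+(M+Q)v\big). \tag{3.14}$$
By (3.10), this falls short of $W(v)$ by at least $(\Delta+1)d_t|v-p|/\zeta_*$. The order in question produces an unanticipated flow with probability at least $\zeta_*$. The assertion now follows from (3.13). ∎

We use one special case repeatedly and call it *pooling on $x_0$*. Both types order $x_0$, all flows in $x_0+E_Z$ lead to $\big(p,\,W-d_tx_0(\cdot-p)\big)$, and the other flows are treated by Lemma 3.8. Condition (3.13) holds because $|x-x_0|\le\Delta$ there, and every order $x\ne x_0$ can produce an unanticipated flow. Hence pooling on $x_0$ is a move at any secure state, provided that the new promise is nonnegative.

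### 3.4 Paying out the promises

**Lemma 3.9.** *If $N_0$ is large enough and $h$ is small enough, every trading state of round $t$ has a move with successors in $\mathcal W_{t+1}$.*

*Proof.* By symmetry, assume (3.10). We require $\kappa N_0\ge A_1+K$. Unanticipated flows are always treated by Lemma 3.8, and we show that anticipated flows lead to trading states. We divide all promises, weights and the numbers $R_t,R_{t+1}$ by $d_t$, so that $d_t=1$ and $R_{t+1}^2=R_t^2-1$.

*Step 1: the case $|q|>K$.* We pool on $\operatorname{sign}(q)$. This leaves $p$ and $N$ unchanged and lowers $|q|$ by $1$. The left-hand side of (3.12) decreases by at least $\sigma^2$, so (3.12) holds in round $t+1$.

The successor is also secure. If $q<0$, then $W(1)$ increases, and the new value of $W(0)$ is at least $(K-1)p\ge A_0p$. If $q>0$, then $W(0)$ increases, and the new value of $W(1)$ is at least $\kappa N\ge A_1$.

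*Step 2: preparations for $|q|\le K$.* Choose the integer $k$ with
$$-A_0-\ell'-1<q-k\le-A_0-\ell'. \tag{3.15}$$
Then $\mathcal X:=\{k,\ldots,k+\ell\}\subseteq E_X$.

A successor with coordinates $N_y,q_y$ is a trading state of round $t+1$ as soon as
$$0<p_y\le\tfrac34,\qquad N_0\le N_y\le(1-\varepsilon)\sigma R_{t+1},\qquad -K/2\le q_y\le-A_0. \tag{3.16}$$
Indeed, $|q_y|\le Kd_{t+1}$, so (3.12) holds. Further, $W_y(0)\ge A_0p_y$, and (3.7) gives $W_y(1)\ge\kappa N_0-K\ge A_1$. If $p_y>1/2$, then (3.7) gives $W_y(0)\ge A_1$ as well. In either case the successor is secure.

If $N<2N_0$, we pool on $k$. By (2.1), $N\le4N_0\sqrt{2h}\,R_{t+1}$. Together with (3.15), this gives (3.16) for small $h$.

From now on, $|q|\le K$ and $N\ge2N_0$. The constants in the $O$-terms depend only on $\zeta$, $M$ and $J$. In particular, they are uniform in $p$.

*Step 3: orders and prices.* Let $m$, $g$ and $\psi$ be the objects of Lemma A.1, shifted by $k$, so that $m$ and $g$ are supported in $\mathcal X$. We call the atoms of $m$ *main orders* and the flows that they produce *main flows*. Put
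$$\lambda:=\frac{J(p)}N,\qquad \rho:=\frac{\lambda}{p(1-p)}=O(1/N).$$
Let $\xi_1$ be proportional to $m+\rho g^+$ and $\xi_0$ proportional to $m+\rho g^-$. The two normalising constants agree, because $g$ sums to zero.

For anticipated $y$, Bayes' rule gives $p_y=p+\lambda\psi_y$ with
$$\psi_y:=\frac{(g*\zeta)(y)}{\big((m+\rho\,p\,g^++\rho(1-p)g^-)*\zeta\big)(y)} .$$
Put $\psi_y:=0$ for the unanticipated $y\in\mathcal X+E_Z$. By (A.1), $\psi_y=0$ unless $y$ is a main flow. For all $y\in\mathcal X+E_Z$ we have
$$\psi_y=\psi(y)+O(1/N),\qquad|\psi_y|\le|\psi(y)|\le\Delta .$$
In particular, $0<p_y\le3/4$ if $N_0$ is large.

*Step 4: promises.* We look for promises of the form
$$W_y(v):=W(v)-a_y(v-p)+\lambda b_y,\qquad y\in\mathcal X+E_Z .$$
For a main flow $y=x+z$, where $x$ is the main order, put
$$b_y:=x\,\psi_y-q\,\psi(y)+\tfrac12\big(\psi(y)^2-\sigma^2\big).$$
For all other $y\in\mathcal X+E_Z$ put $b_y:=-\Lambda$. Define
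$$f(x):=E\big[x\,\psi_{x+Z}-b_{x+Z}\big],\qquad x\in\mathcal X .$$
If $x$ is a main order, then $\psi(x+Z)=Z-\bar z$, and hence $f(x)=0$.

Any other $x\in\mathcal X$ lies strictly between two consecutive main orders, which are at least $\Delta+2$ apart. It therefore produces a flow that is not a main flow with probability at least $\zeta_*$. So we can fix $\Lambda\ge\sigma^2/2$, depending only on $\zeta$ and $M$, such that $f\ge0$ on $\mathcal X$.

Let $v_x:=1$ if $g(x)>0$ and $v_x:=0$ otherwise. An order $x$ that is not a main order is used at most by type $v_x$. Choose the numbers $a_y$ such that
$$E\,a_{x+Z}=x-\frac{\lambda f(x)}{v_x-p},\qquad x\in\mathcal X .$$
The linear map $(a_y)\mapsto(Ea_{x+Z})_{x\in\mathcal X}$ is onto, by the same recursion as for $\alpha_0$. Since $\lambda/|v_x-p|\le\rho$, there is a solution with $a_y=\alpha(y)+O(1/N)$.

For anticipated $y$ we have
$$x(v-p_y)+W_y(v)-W(v)=(x-a_y)(v-p)+\lambda(b_y-x\psi_y). \tag{3.17}$$
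If $y-x\in E_Z$, then $|x-\alpha(y)|\le\Delta$. Also $\lambda\le\rho|v-p|$. So (3.17) is at most $(\Delta+O(1/N))|v-p|$, and (3.13) holds for large $N_0$. Lemma 3.8 thus takes care of all orders that can produce an unanticipated flow. Neither type uses such an order.

Every remaining order $x$ lies in $\mathcal X$. By (3.17), its payoff minus $W(v)$ is
$$\lambda f(x)\Big(\frac{v-p}{v_x-p}-1\Big).$$
This is nonpositive, and it vanishes if $v=v_x$ or if $x$ is a main order. Hence (M2) holds.

*Step 5: the successors.* Let $y$ be anticipated. By definition,
$$N_yJ(p_y)=W_y(p_y)=NJ(p)+\big(NJ'(p)+q-a_y\big)\lambda\psi_y+\lambda b_y .$$
We subtract the Taylor expansion of $NJ(p_y)$ at $p$ and use $N\lambda=J(p)$. This gives $(N_y-N)J(p_y)=\lambda H_y$, where
$$H_y=(q-a_y)\psi_y+b_y+\tfrac12J(p)|J''(p)|\,\psi_y^2+O(1/N).$$
If $y$ is not a main flow, then $H_y=-\Lambda$. If $y=x+z$ is a main flow, then $\alpha(y)=x+\psi(y)$, and therefore
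$$H_y=-\tfrac12\sigma^2-\tfrac12\big(1-J(p)|J''(p)|\big)\psi(y)^2+O(1/N).$$
In both cases $H_y$ is bounded, and $H_y\le-\sigma^2/2+O(1/N)$ by (3.6). Since $J(p_y)=J(p)(1+O(1/N))$, we obtain
$$N_y=N+O(1/N),\qquad N_y^2\le N^2-\sigma^2+O(1/N).$$
For large $N_0$ it follows that $N_y\ge N_0$ and
$$N_y^2\le N^2-(1-\varepsilon)^2\sigma^2\le(1-\varepsilon)^2\sigma^2R_{t+1}^2 .$$
Finally, comparing slopes gives
$$q_y=q-a_y+NJ'(p)-N_yJ'(p_y)=q-\alpha(y)+J(p)|J''(p)|\,\psi_y+O(1/N).$$
We have $|\alpha(y)-k|\le\ell+\Delta$, so $|q_y-(q-k)|\le\ell'$ for large $N_0$. By (3.15), $-K/2\le q_y\le-A_0$. This proves (3.16). ∎

*Proof of Theorem 2.5.* We choose $N_0$ as in Lemma 3.9, then $L$ as in Lemma 3.5, and then $h$ small enough for both lemmas. None of these constants depends on the horizon or on $\nu$.

By Lemmas 3.6, 3.7 and 3.9, every state in $\mathcal W_t$ has a move with successors in $\mathcal W_{t+1}$. The promises are at most $(A_2+Q)d_t/\theta_0$ in boundary states, $C_1d_t/(\eta\theta_0)$ in spread states, and $C_2\sigma R_t$ in trading states. They tend to zero uniformly, so Lemma 3.2 applies.

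Let $W$ be the affine function with $W(v)=w_v$. By (3.5) and Lemma 3.5(i), $(\nu,W)$ lies in $\mathcal W_1$. ∎

## 4 The continuous time limit

In this section we fix $\nu$, $\zeta$ and $M\ge M_0$. We consider a sequence of horizons with hazard rates at most $h_n\to0$, and we suppress the index $n$ in $d_t$ and $R$. By (2.1), $R\to\infty$.

We measure time by the fraction of $R^2$ that has elapsed:
$$t(u):=\max\Big\{t\ge0:\ \sum_{j\le t}d_j^2\le uR^2\Big\},\qquad u\in[0,1).$$
The rescaled price process of an equilibrium of the $n$th game is $S^n(u):=S_{t(u)}$. For a deadline $T_n$ with overtime and $h_nT_n\to\infty$, this is the usual scaling: $R^2\sim T_n$ and $t(u)/T_n\to u$.

For a binary value, the Kyle–Back equilibrium on $[0,1]$ with standard Brownian noise has expected profit $I(\nu)$ and price process
$$S^{KB}(u)=\Phi\Big(\frac{B(u)+\Phi^{-1}(\nu)}{\sqrt{1-u}}\Big),$$
where $B$ is a standard Brownian motion (see Back, 1992, and Çetin and Xing, 2013). We only use these two formulas.

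**Theorem 4.1.** *In the setting above, the following hold.*

*(i) The set of pairs $(w_0,w_1)/(\sigma R)$ that arise in sequential Kyle equilibria of the $n$th game converges in the Hausdorff distance to the triangle*
$$\big\{(a_0,a_1)\in[0,\infty)^2:\ (1-\nu)a_0+\nu a_1\le I(\nu)\big\}.$$

*(ii) For every sequence of sequential Kyle equilibria with $\big((1-\nu)w_0+\nu w_1\big)/(\sigma R)\to I(\nu)$, the processes $S^n$ converge to $S^{KB}$ in finite-dimensional distributions.*

*(iii) A process $(S(u))_{u\in[0,1)}$ is the limit in finite-dimensional distributions of the prices $S^n$ of some sequence of sequential Kyle equilibria if and only if it is a $[0,1]$-valued martingale with $S(0)=\nu$. The equilibria can then be chosen such that $(w_0,w_1)/(\sigma R)\to(0,0)$.*

We first express the insider's profit as the covariance of $V$ with a weighted random walk.

**Lemma 4.2.** *For every sequential Kyle equilibrium there are, on an enlarged probability space, a filtration $(\mathcal G_t)$ and an adapted sequence $(Z'_t)$ with the following properties. Each $Z'_t$ has distribution $\zeta$ and is independent of $\mathcal G_{t-1}$, we have $S_t=E[V\mid\mathcal G_t]$, and*
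$$(1-\nu)w_0+\nu w_1=E\Big[V\sum_{t\ge1}d_t\,(Z'_t-\bar z)\Big].$$

*Proof.* Given $V$ and all flows, draw the $Z'_t$ independently, each from the conditional distribution of $Z_t$ given $Y_1,\ldots,Y_t$. Let $\mathcal G_t$ be generated by $Y_j,Z'_j$ for $j\le t$.

Given $Y_1,\ldots,Y_t$, the variables $Z'_1,\ldots,Z'_t$ are independent of $V$ and of the later flows. Consistent prices obey Bayes' rule on the path, so $S_t=E[V\mid\mathcal G_t]$. The conditional independence also shows that the distribution of $Z'_t$ given $\mathcal G_{t-1}$ is that of $Z_t$ given $Y_1,\ldots,Y_{t-1}$, which is $\zeta$.

Finally, $V-S_t$ is orthogonal to $Y_t-\bar z$, and $Z_t$ is independent of $V$. Hence
$$E[X_t(V-S_t)]=E[(Z_t-\bar z)S_t]=E[(Z'_t-\bar z)S_t]=E[(Z'_t-\bar z)V].$$
Multiplying by $d_t$ and summing gives the assertion. ∎

Next we show that the insider can be made to disclose her information according to any finite schedule.

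**Lemma 4.3.** *Let $0<u_1<\ldots<u_k<1$, and let $(S'_1,\ldots,S'_k)$ be a martingale with mean $\nu$ that takes finitely many values, all in $(0,1)$. Then there is a constant $w$ such that, for all large $n$, the $n$th game has a sequential Kyle equilibrium with $w_0=w_1=w$ in which $(S^n(u_1),\ldots,S^n(u_k))$ has the distribution of $(S'_1,\ldots,S'_k)$.*

*Proof.* We use Section 3 with $\varepsilon=1/4$ and put $A_3:=1+M+Q+A_2\ge A_1$. Consider a state $(p,W)$ with $W(0),W(1)\ge A_3$. It is secure in every round, so the insider can wait by pooling on $0$.

She can also *split* the belief. Let $p=\pi p^++(1-\pi)p^-$ with $\pi,p^+,p^-\in(0,1)$. Type $1$ orders $M$ with probability $\pi p^+/p$, and type $0$ does so with probability $\pi(1-p^+)/(1-p)$. Otherwise the order is $-M$. The flows in $\pm M+E_Z$ lead to
$$\big(p^\pm,\ W\mp d_tM(\cdot-p^\pm)\big),$$
and all other flows lead to the boundary state from the proof of Lemma 3.8.

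Then (M1) and (M3) hold, and the orders $\pm M$ have payoff $W(v)$. Any other order produces an unanticipated flow with probability at least $\zeta_*$. By (3.14), it then yields at most $1+M+Q\le W(v)-2M/\zeta_*$. After an anticipated flow it yields at most $W(v)+2M$. So (M2) holds, and the split is a move. It changes each promise by at most $M$.

A martingale step with $r$ outcomes is a succession of at most $r-1$ splits, which separate one outcome at a time. We carry out the $j$th step of $S'$ in the rounds up to and including $t(u_j)$, and wait in all other rounds up to $t(u_k)$. This is possible for large $n$, because $t(u_1)$ and the differences $t(u_j)-t(u_{j-1})$ tend to infinity.

Let $r_0$ bound the number of splits along a path, and start with the constant promise $w:=L+A_3+r_0M$. Along anticipated flows, the promises stay in $[L+A_3,\,w+r_0M]$. After round $t(u_k)$ the belief lies in a fixed finite subset of $(0,1)$, and
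$$R_{t(u_k)+1}^2\ge(1-u_k)R^2\to\infty .$$
By Lemma 3.5(i), the state reached is a trading state for large $n$. We add the finitely many earlier states to the sets $\mathcal W_t$ and apply Lemma 3.2. ∎

*Proof of Theorem 4.1.* *Step 1: the upper bound.* Take any sequence of equilibria. With the variables from Lemma 4.2, put
$$B^n(u):=\frac1{\sigma R}\sum_{t\le t(u)}d_t\,(Z'_t-\bar z),\qquad u\in[0,1],\quad t(1):=\infty .$$
The terms are independent and uniformly $O(1/R)$, and the variance of $B^n(u)$ tends to $u$. By Lindeberg's theorem, $B^n$ converges to a Brownian motion $B$ in finite-dimensional distributions.

Fix finitely many times $u_j<1$. Along a subsequence, $\big(V,B^n(1),(S^n(u_j),B^n(u_j))_j\big)$ converges in distribution to some $\big(V,B(1),(S(u_j),B(u_j))_j\big)$. As $B^n(1)$ has variance $1$, the scaled mean profit $E[VB^n(1)]$ converges to $E[VB(1)]$. With $b:=\Phi^{-1}(\nu)$,
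$$E[VB(1)]=E[V(B(1)+b)]-b\nu\le E[(B(1)+b)^+]-b\nu=I(\nu). \tag{4.1}$$
Moreover, $w_0,w_1\ge0$, since the insider can always order $0$. So the scaled profit pairs are bounded, and all their limit points lie in the triangle. Together with Theorem 2.5 and $R\to\infty$, this proves (i).

*Step 2: the case of equality.* In the situation of (ii), equality holds in (4.1). This forces $V=1_{\{B(1)+b>0\}}$ almost surely.

Two properties from Lemma 4.2 pass to the limit. We have $S(u_j)=E[V\mid S(u_j),B(u_j)]$, and $B(1)-B(u_j)$ is independent of $(S(u_j),B(u_j))$. Consequently,
$$S(u_j)=P\big(B(1)+b>0\mid S(u_j),B(u_j)\big)=S^{KB}(u_j).$$
Every subsequential limit has this distribution, which proves (ii).

*Step 3: arbitrary martingales.* Equilibrium prices are $[0,1]$-valued martingales starting at $\nu$, and so are their limits.

Conversely, let $S$ be such a martingale, and let $0<u_1<\ldots<u_k<1$ and $\delta\in(0,1)$. Denote by $[\,\cdot\,]$ the rounding down to a multiple of $\delta$, and put
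$$S'_j:=\delta\nu+(1-\delta)\,E\big[S(u_k)\;\big|\;[S(u_1)],\ldots,[S(u_j)]\big].$$
This is a martingale as in Lemma 4.3. In the conditional expectation, $S(u_k)$ can be replaced by $S(u_j)$. Hence $|S'_j-S(u_j)|\le2\delta$.

Let $U\subseteq[0,1)$ be a countable dense set that contains $0$ and all discontinuities of the nondecreasing function $u\mapsto E[S(u)^2]$. We let the grid increase to $U\setminus\{0\}$ and $\delta$ decrease to $0$, both sufficiently slowly with $n$. Lemma 4.3 then gives equilibria, for all large $n$, whose scaled profits tend to zero and whose prices converge to $S$ jointly at any finitely many times in $U$.

For $u\notin U$, take $u'<u<u''$ in $U$. By the martingale property,
$$\limsup_n E\big[(S^n(u)-S^n(u'))^2\big]\le E[S(u'')^2]-E[S(u')^2],$$
and the same bound holds for $S$. The right-hand side can be made arbitrarily small. So the convergence extends to all times, which proves (iii). ∎

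**Remark 4.4.** Theorem 4.1 identifies the limiting profits and the limiting price processes. It does not say that they can be combined freely, and part (ii) shows that they cannot.

Three assumptions are essential for our proof. The punishments need unanticipated flows, so the construction says nothing about Gaussian noise. The promises are paid out in later rounds, so it does not apply if some round is known to be the last. Finally, with more than two values the promises are convex rather than affine in $v$, and Lemma 3.9 does not carry over. We do not know the limit sets for a deadline without overtime, or for more than two values.

## A Appendix

The following lemma provides the orders used in Lemma 3.9. Under $m$, the flow reveals the noise trade. The perturbation $g$ changes the likelihood of each flow in proportion to the centred noise trade that it reveals.

**Lemma A.1.** *There are $\ell\in\mathbb N$, a probability distribution $m$ on $\{0,\ldots,\ell\}$ and a function $g:\{0,\ldots,\ell\}\to\mathbb R$ with the following properties. The points $0$ and $\ell$ are atoms of $m$, any two atoms are at least $\Delta+2$ apart, $\sum_xg(x)=0$, and*
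$$g*\zeta=\psi\cdot(m*\zeta). \tag{A.1}$$
*Here $\psi(x+z):=z-\bar z$ if $x$ is an atom of $m$ and $z\in E_Z$, and $\psi:=0$ elsewhere.*

*Proof.* Consider the polynomials
$$G(u):=\sum_{z\in E_Z}\zeta(z)\,u^{z-z_-},\qquad \widetilde G(u):=\sum_{z\in E_Z}(z-\bar z)\,\zeta(z)\,u^{z-z_-}.$$
The polynomial $G$ has degree $\Delta$ and no root in $[0,\infty)$. For a root $r\in\mathbb C$, the integers $k$ with $r^k\in(0,\infty)$ therefore form a proper subgroup of $\mathbb Z$, which contains at most one prime. Choose a prime $k\ge\Delta+2$ such that $r^k\notin[0,\infty)$ for all roots $r$.

For each root, the argument of $r^k$ is not a multiple of $2\pi$. So there is $j\ge1$ with $\operatorname{Re}(r^{jk})\le0$. The polynomial
$$u^{2jk}-2\operatorname{Re}(r^{jk})\,u^{jk}+|r|^{2jk}$$
vanishes at $r$ and has nonnegative coefficients.

Take the product of these polynomials over all roots, counted with multiplicity, and normalise it to have the value $1$ at $u=1$. The result is a polynomial in $u^k$ with nonnegative coefficients and a positive constant term. Let $\ell$ be its degree and $m$ its sequence of coefficients.

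By construction, $\sum_xm(x)u^x=G(u)H(u)$ for a real polynomial $H$ of degree $\ell-\Delta$. Let $g$ be the sequence of coefficients of $\widetilde GH$. Then $\sum_xg(x)=0$, because $\widetilde G(1)=0$. Comparing coefficients in $(\widetilde GH)\,G=(GH)\,\widetilde G$ gives (A.1). ∎

For example, if $\zeta$ is uniform on $\{0,1\}$, one can take $\ell=3$, $m=\frac12(1,0,0,1)$ and $g=\frac14(-1,2,-2,1)$.
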